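# Sign-Rank of Structured Graphs: Constant Dimension Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sign-rank of a graph is the least dimension in which adjacency can be read from the sign of an inner product. For graphs of bounded twin-width, and more generally of bounded merge-width, the known methods give a dimension logarithmic in the number $n$ of vertices. We show that the dimension need not grow at all. Our main theorem bounds the sign-rank of every graph by a function of its radius-1 merge-width. For twin-width $d$ we obtain dimension $2d+3$. For reachability in digraphs of treewidth $w$ we obtain $3w+6$, improving a recent bound of $O(w\log n)$. These two bounds are optimal up to constant factors. The constructions develop a device that Rajaraman et al. used to build induction heads: a long history is stored as one geometrically weighted sum, and a normalization makes it readable.

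## 1 Introduction

A standard way to store a relation is to assign each object $x$ a query vector $u_x$ and a key vector $v_x$, so that $\langle u_x,v_y\rangle$ is positive when $x$ is related to $y$ and negative otherwise. The least possible dimension is the *sign-rank*. It measures the size of exact graph embeddings and retrieval models, and its logarithm is the unbounded-error communication cost, up to an additive constant (Paturi and Simon, 1986).

Most graphs have sign-rank linear in $n$ (Alon et al., 1985), so a small dimension requires structure. Two broad notions of structure are *twin-width* (Bonnet et al., 2022) and *merge-width* (Dreier and Toruńczyk, 2025). Classes of bounded merge-width include those of bounded twin-width and those of bounded expansion, together with their first-order interpretations. Both notions describe a graph by a long sequence of nested partitions.

The available embeddings pay for the depth of this description. They need dimension $O(\log n)$ on these classes. The same factor appears in hierarchical retrieval, where Gokhale et al. (2026) embed reachability in acyclic digraphs of treewidth $w$ in dimension $O(w\log n)$. To our knowledge, the following question was open even for twin-width.

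> *Does bounded width imply bounded sign-rank, however large the graph is?*

A similar logarithm has been removed in another setting. Rajaraman et al. (2024) give a transformer of depth $O(\log k)$ that matches contexts of length $k$, and then one of constant depth. The second stores a context as a sum of one-hot vectors with weights $1,3,9,\dots$ and normalizes the sum. All $k$ positions then share the same coordinates, each at its own scale. We apply this idea to the levels of a graph decomposition and obtain three results.

1. Sign-rank is bounded by a function of radius-1 merge-width (Theorem 4.1). This answers the question affirmatively.
2. For twin-width, for reachability in bounded treewidth, and for degeneracy, the dimension is linear in the parameter (Theorems 5.3, 5.4 and 3.2).
3. Each of these linear bounds is optimal up to a constant factor (Theorem 6.1).

| Relation | Earlier bound | This paper |
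|---|---|---|
| Adjacency, bounded merge-width | $O(\log n)$ | $O(1)$ |
| Adjacency, twin-width $d$ | $O_d(\log n)$ | $2d+3$ |
| Reachability, treewidth $w$ | $O(w\log n)$ | $3w+6$ |
| Adjacency, degeneracy $k$ | $O(k^2)$ | $4k+2$ |

*Table 1: Upper bounds on sign-rank.*

**Notation.** Matrices are finite and real. $F[P,Q]$ is the submatrix with rows $P$ and columns $Q$. The operations $F\circ F'$ and $F/F'$ are entrywise. We write $\mathbb I(\cdot)$ for an indicator and $[k]=\{1,\dots,k\}$.

### 1.1 Related work

The logarithmic bounds come from ordering the columns so that every row changes sign few times (Alon et al., 1985; Chazelle and Welzl, 1989; Alon et al., 2016). This method applies to bounded merge-width because such classes have linear neighbourhood complexity (Bonamy and Geniet, 2025). It cannot give a constant, since even cographs can force $\Omega(\log n)$ sign changes (Crespelle and Gambette, 2014).

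Bounds independent of $n$ are known for graphs of arboricity $\alpha$, where the bound is $4\alpha^2+1$ (Chanpuriya et al., 2023). They are also known for Boolean combinations of equality tests (Hatami et al., 2022) and for $k$-Hamming distance (Göös et al., 2025). The last two papers let a small term decide the sign wherever a large term vanishes. We do the same, but their rank grows with each use of this step and ours does not. Posets with cover graphs of bounded treewidth have bounded Boolean dimension (Felsner et al., 2020). A bound for reachability that is independent of $n$ can be derived from this, though it is far from linear in $w$.

Several ingredients have earlier sources. Obtaining closure properties from rational approximation goes back to Beigel et al. (1995). Equation (2) below is a form of the signed tree models of Bonnet et al. (2024a). Lemma A.2 is a variant of Prony's method, close to the determinant test of Göös et al. (2025). Definition 5.1 is modelled on $\mathcal H^2$-matrices (Hackbusch et al., 2000), and the generic choices in Appendix B follow Lovász et al. (1989).

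## 2 Preliminaries

### 2.1 Sign-rank and quotient rank

For a matrix $F$ without zero entries, $\operatorname{sr}(F)$ is the least rank of a matrix with the same signs. The sign matrix $F_G$ of a graph $G$ is $+1$ on adjacent pairs and $-1$ elsewhere. We write $\operatorname{sr}(G)=\operatorname{sr}(F_G)$.

Sign-rank is poorly suited to induction, because a single intersection can increase it exponentially (Bun and Juvekar, 2026). We therefore work with normalized scores.

**Definition 2.1 (Quotient rank).** $\operatorname{qr}(F)$ is the least $r$ with the following property. For every $\eta>0$ there are matrices $A,B$ of rank at most $r$, with no zero entry in $B$, such that $|A/B-F|<\eta$ entrywise.

**Lemma 2.2.**

1. $\operatorname{qr}(F)\le\max\{1,\operatorname{rank}F\}$. Transposing, deleting or repeating rows, and adding zero rows do not increase $\operatorname{qr}$.
2. A limit of matrices of quotient rank at most $r$ has quotient rank at most $r$.
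3. If $F,F'$ have quotient rank at most $r$, then $F\pm F'$ and $F\circ F'$ have quotient rank at most $2r^2$. So does $F/F'$ if $F'$ has no zero entry.
4. If $F$ has no zero entry, then $\operatorname{sr}(F)\le\operatorname{qr}(F)^2$.

*Proof.* Parts 1 and 2 follow from the definition. For part 3, add, multiply or divide the fractions, and use $\operatorname{rank}(A\circ B)\le\operatorname{rank}A\cdot\operatorname{rank}B$. For part 4, $A\circ B$ has the signs of $F$ when $\eta$ is small. ∎

### 2.2 Twin-width and merge-width

Two disjoint vertex sets are *homogeneous* if all pairs between them are edges or none are.

**Definition 2.3 (Twin-width).** A graph has twin-width at most $d$ if the partition into singletons can be turned into a single part, by merging two parts at a time, so that every part is always non-homogeneous to at most $d$ others.

**Definition 2.4 (Radius-1 merge-width).** A *construction sequence* maintains a partition of the vertices and a set of *resolved* pairs of distinct vertices. It starts with singletons and no resolved pairs. It ends with one part and all pairs resolved. Each step does one of the following:

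- It merges two parts.
- It *resolves* two parts $P,Q$, possibly equal, with sign $+1$ or $-1$. All unresolved pairs between $P$ and $Q$ become resolved. They must all be edges if the sign is $+1$, and all be non-edges if it is $-1$.

The graph has radius-1 merge-width at most $k$ if, throughout some construction sequence, every vertex and the vertices resolved with it together meet at most $k$ parts.

A class has *bounded merge-width* if the analogous quantity is bounded at every radius. We only need radius 1.

## 3 Warming up: Matrices defined by prefixes

Let $x\wedge y$ be the longest common prefix of words $x$ and $y$. The code of Rajaraman et al. tests whether two words are equal. A quotient of two such codes computes any function of their common prefix.

**Lemma 3.1.** Let the rows and columns of $F$ be indexed by words, and let $F(x,y)=h(x\wedge y)$ for a real function $h$. Then $\operatorname{qr}(F)\le2$.

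*Proof.* Append one new letter to every row word and a different new letter to every column word. Identify the letters with distinct real numbers, and put
$$z(w)=\sum_j\lambda^jw_j,\qquad z'(w)=\sum_j\lambda^jw_j\,h(w_1\cdots w_{j-1}).$$
If $x$ and $y$ first differ at position $j$, the earlier terms cancel in both codes. Hence
$$\frac{z'(x)-z'(y)}{z(x)-z(y)}=\frac{\lambda^j(x_j-y_j)\,h(x\wedge y)+O(\lambda^{j+1})}{\lambda^j(x_j-y_j)+O(\lambda^{j+1})}\longrightarrow h(x\wedge y)\tag{1}$$
as $\lambda\to0$. The numerator and the denominator both have rank at most 2. ∎

In (1), the geometric weights select the relevant level and the division removes its scale. Geometric weights can also select between two embeddings. This already improves the quadratic bound for sparse graphs.

**Theorem 3.2.** A graph of degeneracy $k$ has sign-rank at most $4k+2$.

*Proof.* Number the vertices so that the set $N^-(x)$ of earlier neighbours of $x$ has size at most $k$. Put $p_x(y)=\frac12-\prod_{s\in N^-(x)}(y-s)^2$. This polynomial has degree at most $2k$. It is positive on $N^-(x)$ and negative at all other integers. For large $H$, the matrix
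$$H^{x-y}p_x(y)+H^{y-x}p_y(x)$$
has the signs of $F_G$. Each summand has rank at most $2k+1$. ∎

## 4 Understanding the role of normalization: Bounded merge-width

In Lemma 3.1, a row follows a single path down a tree. In a construction sequence, a vertex follows several branches at once, and it may start and abandon branches arbitrarily often. Normalization lets us handle this by composing codes.

**Theorem 4.1.** There is a function $f$ such that every graph $G$ of radius-1 merge-width at most $k$ satisfies $\operatorname{qr}(F_G)\le f(k)$. In particular, $\operatorname{sr}(G)\le f(k)^2$.

So in a class of bounded merge-width, adjacency is given by one quadratic inequality in a fixed dimension. It also has an unbounded-error protocol of constant cost. Since Boolean functions are multilinear polynomials, Lemma 2.2 extends the theorem as follows.

**Corollary 4.2.** Let $G_1,\dots,G_\ell$ be graphs on the same vertex set, each of radius-1 merge-width at most $k$. Any entrywise Boolean combination of their sign matrices has sign-rank bounded by a function of $k$ and $\ell$.

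**Remark 4.3.** Our proof gives a tower of height $O(k)$ for $f(k)$. The results of this paper concern dimension, and we do not bound the bit precision of the coordinates.

### 4.1 Proof sketch

Read backwards, the partitions of a construction sequence form a tree whose leaves are the vertices. Let $x_t$ be the ancestor of $x$ at level $t$. For $x\ne y$,
$$F_G(x,y)=\sum_tg(x_t,y_t),\tag{2}$$
where $g$ is supported on the pairs of parts that get resolved. The nodes that interact with $x$ in (2), together with their ancestors, form a subtree $L(x)$ with at most $k+1$ nodes per level. If every $L(x)$ were a path, Lemma 3.1 would finish the proof.

**Removing a longest path.** Delete a longest path from $L(x)$. Every remaining side branch has smaller width, so by induction its contribution is described by a short vector. A column $y$ meets at most one side branch. However, $x$ may have many side branches, and the right vector must be retrieved from a code of bounded size.

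**Retrieving one vector.** We store the vectors of all side branches in a sum with rapidly decreasing weights. When the vector at level $t$ is needed, the later ones are negligible, but the earlier ones are much larger. At most $k+1$ earlier branches survive to level $t$. The others have ended, and their vectors are determined by $x_t$ and the path so far, so they can be subtracted. What remains is a sparse sum, from which a quotient of determinants extracts the required term.

**Summary.** The subtraction and the decoding depend only on a pair of nodes at level $t$. They are therefore instances of the case in which $x$ follows a path. We apply this reduction once to the rows and once to the columns. Appendix A gives the full proof.

## 5 Linear bounds: Twin-width and reachability

For twin-width, a direct construction avoids the tower. In (1), the early terms cancel because the two words have equal letters. We now make them cancel by orthogonality.

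**Definition 5.1 (Hierarchy).** A *hierarchy* on $X\times Y$ is a sequence of states $0,\dots,m$. A state consists of a partition of $X$, a partition of $Y$, and a set of *open* blocks. A block is the product of a row part and a column part. The remaining blocks, and their entries, are *closed*. We require the following.

- State 0 has the single block $X\times Y$, which is open. State $m$ has no open block.
- Each step keeps one partition fixed and refines the other, possibly trivially.
- A closed entry stays closed.

The hierarchy has *degree* $(a,b)$ if, in every state, each row part is in at most $a$ open blocks and each column part is in at most $b$. A matrix has *order* $t\ge1$ on the hierarchy if, for every part in every state, the closed blocks of that part together form a submatrix of rank at most $t$.

**Theorem 5.2.** If a matrix $F$ without zero entries has order $t$ on a hierarchy of degree $(a,b)$, then $\operatorname{sr}(F)\le(a+b)t$.

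The proof, in Appendix B, keeps every open entry exactly zero. Each step adds one correction to each vector, at a scale far below all earlier corrections. The correction gives the newly closed entries their signs, and it is too small to change an earlier sign. Only the currently open blocks impose linear constraints, so the same coordinates serve for every step.

**Theorem 5.3.** A graph of twin-width at most $d$ has sign-rank at most $2d+3$.

**Theorem 5.4.** Consider a digraph with positive arc lengths whose underlying graph has treewidth at most $w$. For any radii $\rho(x)\in[0,\infty)$, the relation $\operatorname{dist}(x,y)\le\rho(x)$ has sign-rank at most $3w+6$. Taking large radii gives the same bound for reachability.

Both theorems are derived in Appendix C. Theorem 5.3 also gives a counting criterion. Bonnet et al. (2024b) show that a submatrix-closed class of sign matrices with at most $c^n$ members of size $n\times n$ has bounded twin-width. Every such class therefore has bounded sign-rank.

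## 6 Lower bounds on the dimension

The linear dependence in Theorems 3.2, 5.3 and 5.4 is necessary.

**Theorem 6.1.** For every $k\ge1$, some bipartite graph has twin-width, treewidth and degeneracy at most $k$, and sign-rank at least $k$. If its edges are directed from one side to the other, reachability also has sign-rank at least $k$.

Definition 5.1 bounds the rank of all closed blocks of a part together. Bounding each block separately is not enough to remove the logarithm.

**Theorem 6.2.** For $n=4^h$, some $n\times n$ sign matrix has sign-rank at least $h$, although it has a hierarchy of degree $(1,2)$ in which every closed block has rank one.

Both proofs use the standard shattering argument and appear in Appendix D.

## 7 Conclusion

Geometric weights let all levels of a decomposition share the same coordinates, and normalization lets the resulting codes be composed. Together they give bounded sign-rank for every class of bounded radius-1 merge-width. For twin-width, degeneracy, and reachability in bounded treewidth, they determine the worst-case dimension up to a constant factor. We do not know whether sign-rank is polynomial in radius-1 merge-width, how many bits the coordinates need, or whether reachability in planar digraphs has bounded sign-rank.

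## References

- N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.
- N. Alon, S. Moran, A. Yehudayoff. Sign rank versus VC dimension. *COLT*, 2016.
- R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. *JCSS*, 1995.
- M. Bonamy, C. Geniet. χ-boundedness and neighbourhood complexity of bounded merge-width graphs. arXiv, 2025.
- É. Bonnet, E. J. Kim, S. Thomassé, R. Watrigant. Twin-width I: tractable FO model checking. *JACM*, 2022.
- É. Bonnet, J. Duron, J. Sylvester, V. Zamaraev. Symmetric-difference (degeneracy) and signed tree models. *MFCS*, 2024a.
- É. Bonnet, U. Giocanti, P. Ossona de Mendez, P. Simon, S. Thomassé, S. Toruńczyk. Twin-width IV: ordered graphs and matrices. *JACM*, 2024b.
- M. Bun, M. Juvekar. UPP$^{\mathrm{cc}}$ is not closed under intersection. arXiv:2610.37634, 2026.
- S. Chanpuriya et al. Exact representation of sparse networks with symmetric nonnegative embeddings. *NeurIPS*, 2023.
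- B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 1989.
- C. Crespelle, P. Gambette. (Nearly-)tight bounds on the contiguity and linearity of cographs. *Theor. Comput. Sci.*, 2014.
- J. Dreier, S. Toruńczyk. Merge-width and first-order model checking. *STOC*, 2025.
- S. Felsner, T. Mészáros, P. Micek. Boolean dimension and tree-width. *Combinatorica*, 2020.
- P. Gokhale, P. Indyk, Y. Liu, S. Silwal, T. C. Wang, H. Xu. Compact geometric representations of hierarchies. arXiv:2606.18520, 2026.
- M. Göös, N. Harms, V. Imbach, D. Sokolov. Sign-rank of $k$-Hamming distance is constant. arXiv:2506.12022, 2025.
- W. Hackbusch, B. Khoromskij, S. Sauter. On $\mathcal H^2$-matrices. *Lectures on Applied Mathematics*, 2000.
- H. Hatami, P. Hatami, W. Pires, R. Tao, R. Zhao. Lower bound methods for sign-rank and their limitations. *RANDOM*, 2022.
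- L. Lovász, M. Saks, A. Schrijver. Orthogonal representations and connectivity of graphs. *Linear Algebra Appl.*, 1989.
- R. Paturi, J. Simon. Probabilistic communication complexity. *JCSS*, 1986.
- N. Rajaraman, M. Bondaschi, K. Ramchandran, M. Gastpar, A. V. Makkuva. Transformers on Markov data: constant depth suffices. *NeurIPS*, 2024.

# Appendix

## A Proof of Theorem 4.1

### A.1 From a construction sequence to a tree

Number the states of the construction sequence backwards, so that state 0 is the last and state $m$ is the first. Form a tree whose level-$t$ nodes are the parts of state $t$, with parents given by inclusion. Each node has at most two children, and the leaves are the vertices, all at level $m$. Every node counts as its own ancestor and descendant. We write $x_t$ for the level-$t$ ancestor of a leaf $x$, and $P^\uparrow$ for the parent of $P$.

Let $P,Q$ be nodes of level $t$. Follow the construction from state $t$ onwards, and let $c(P,Q)$ be the sign of the first step that resolves the part containing $P$ with the part containing $Q$. Put $c(P,Q)=0$ if there is no such step. Then $c(x_m,y_m)=F_G(x,y)$ for $x\ne y$.

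Put $g(P,Q)=c(P,Q)-c(P^\uparrow,Q^\uparrow)$, with $g=0$ at the root. The sum in (2) telescopes, which proves (2).

Let $E$ be the symmetric set of pairs $(P,Q)$, of any common level $t$, such that the step from state $t$ to state $t-1$ resolves $P$ with $Q$. The function $g$ vanishes outside $E$. Call a level-$t$ node $Q$ a *target* of $x$ if $(x_t,Q)\in E$. Let $L(x)$ consist of the root and all ancestors of targets of $x$.

The *width* of a set of nodes is the largest number it contains on one level. We claim that $L(x)$ has width at most $\kappa=k+1$. There is at most one target of $x$ at level $s$. If $Q$ is a target at a level greater than $s$, then in state $s$ every vertex of $Q$ either equals $x$ or is resolved with $x$. Such targets therefore have at most $k$ distinct ancestors at level $s$.

### A.2 Notation and supplementary lemmas

A *list* is a nonempty set of nodes closed under taking ancestors. A *path* is the set of ancestors of one node. For any real function $\gamma$ on pairs of nodes of equal level, leaves $x,y$, and node sets $S,S'$, define
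$$\Phi_\gamma(x,S;\,y,S')=\sum_{t=0}^m\gamma(x_t,y_t)\,\mathbb I(y_t\in S)\,\mathbb I(x_t\in S').$$
For collections $\mathcal X,\mathcal Y$ of (leaf, list) pairs, let $q(\mathcal X,\mathcal Y)$ be the largest quotient rank of $\Phi_\gamma$ on $\mathcal X\times\mathcal Y$, over all $\gamma$. Transposing $\gamma$ shows that $q$ is symmetric. Put
$$\Pi=\{(x,S):x\text{ is a leaf},\ S\text{ is a path}\},\qquad\Lambda=\{(x,L(x)):x\text{ is a leaf}\}.$$

**Lemma A.1.** $q(\Pi,\Pi)\le2$.

*Proof.* Give a row $(x,S)$ with $S=\{\sigma_0,\dots,\sigma_\ell\}$ the word $(x_0,\sigma_0)\cdots(x_\ell,\sigma_\ell)$. Give a column $(y,S')$ with $S'=\{\sigma'_0,\dots,\sigma'_{\ell'}\}$ the word $(\sigma'_0,y_0)\cdots(\sigma'_{\ell'},y_{\ell'})$. Both indicators at level $t$ equal 1 exactly when the words have the same letter at position $t$. In that case all earlier letters agree too. So $\Phi_\gamma$ is the sum of $\gamma$ over the common prefix, and Lemma 3.1 applies. ∎

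**Lemma A.2 (Retrieval).** Let $\Omega$ be a finite set, and let each $\omega\in\Omega$ have real data $d_0(\omega),\dots,d_m(\omega)$. For each $t$, let $\Omega$ be partitioned into *$t$-classes*. Suppose that two members of a $t$-class differ in at most $\ell$ of the values $d_0,\dots,d_{t-1}$.

Then for every $\eta>0$ there are $(\ell+1)\times(\ell+1)$ matrices $K_\omega$, and polynomials $p_{t,C},p'_{t,C}$ of degree at most $\ell+1$ in the matrix entries, such that
$$p'_{t,C}(K_\omega)\ne0\quad\text{and}\quad\left|\frac{p_{t,C}(K_\omega)}{p'_{t,C}(K_\omega)}-d_t(\omega)\right|<\eta\tag{3}$$
whenever $\omega$ lies in the $t$-class $C$.

*Proof.* Let $a_s=(1,s,\dots,s^\ell)^\top$. Any $\ell+1$ of these vectors are linearly independent. Define
$$K^{(t)}_\omega=\sum_{s\le t}\varepsilon_s\,d_s(\omega)\,a_sa_s^\top,\qquad K_\omega=K^{(m)}_\omega .$$
We choose the weights and polynomials for $t=0,1,\dots,m$ in turn. After stage $t$, condition (3) will hold for all times up to $t$, with $K_\omega^{(t)}$ in place of $K_\omega$.

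At stage $t$, first choose $\varepsilon_t>0$ small enough to preserve the finitely many open conditions from earlier stages. For each $t$-class $C$, fix a member $\omega_C$. For $\omega\in C$, write
$$J=K^{(t)}_\omega-K^{(t-1)}_{\omega_C}=\sum_{s\in S}c_s\,a_sa_s^\top\qquad\text{with all }c_s\ne0.$$
Here $|S\cup\{t\}|\le\ell+1$, and the coefficient of $a_ta_t^\top$ is $\varepsilon_td_t(\omega)$. By independence, the symmetric matrix $J$ has range $\operatorname{span}\{a_s:s\in S\}$. Consider $\theta(\delta)=a_t^\top(J+\delta I)^{-1}a_t$ as $\delta\downarrow0$.

- If $d_t(\omega)=0$, then $a_t$ has a nonzero component in $\ker J$. Hence $\theta(\delta)\to\infty$.
- Otherwise, take $b$ in the range of $J$ with $\langle a_s,b\rangle=\mathbb I(s=t)$ for $s\in S$. Then $Jb=c_ta_t$, so $\theta(\delta)\to\langle a_t,b\rangle/c_t=1/c_t$.

In both cases $1/(\varepsilon_t\theta(\delta))\to d_t(\omega)$. Fix $\delta$ small enough for all $\omega$, and write $\widetilde K=K-K^{(t-1)}_{\omega_C}+\delta I$. The polynomials
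$$p_{t,C}(K)=\det\widetilde K,\qquad p'_{t,C}(K)=\varepsilon_t\,a_t^\top\operatorname{adj}(\widetilde K)\,a_t$$
then satisfy (3). ∎

### A.3 From paths to lists

**Lemma A.3.** Let $\mathcal Y$ be a collection of (leaf, list) pairs with $q(\Pi,\mathcal Y)\le r$. Then $q(\Lambda,\mathcal Y)$ is bounded by a function of $\kappa$ and $r$.

*Proof.* Call a matrix *bounded* if its quotient rank is bounded in terms of $\kappa$ and $r$ alone. We use Lemma 2.2 throughout. Fix $\gamma$.

For a node $N$, let $L(x,N)$ be the set of descendants of $N$ in $L(x)$. Let $M_i$ be the matrix with columns $\mathcal Y$, one zero row, and the row $\Phi_\gamma(x,L(x,N);\,\cdot)$ for each pair $(x,N)$ such that $L(x,N)$ has width at most $i$. Then $M_0=0$, and $M_\kappa$ contains all rows indexed by $\Lambda$. We assume that $M_{i-1}$ is bounded and prove that $M_i$ is bounded.

**Step 1: side branches.** For leaves $x,z$ and $0\le t\le m$, define a row vector $B_t(x,z)$ as follows. If $z_t$ has a child $N\ne z_{t+1}$ and $L(x,N)$ has width at most $i-1$, it is row $(x,N)$ of $M_{i-1}$. Otherwise it is the zero row.

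For a pair $(x,z)$ and a column $(y,S')$, put
$$\tau=\max\{t:\ y_t=z_t\text{ and }x_t\in S'\}.$$
Since $S'$ is a list, the condition holds exactly for $t=0,\dots,\tau$. Let $W$ be the matrix whose entry in row $(x,z)$ and column $(y,S')$ is the entry of $B_\tau(x,z)$ in that column. Steps 2 and 3 show that $W$ is bounded.

**Step 2: few earlier branches differ.** Suppose $x_t=x'_t$ and $z_t=z'_t$. We claim that $B_s(x,z)=B_s(x',z')$ for all but at most $2\kappa$ indices $s<t$.

For $s<t$, the side child $N_s$ of $z_s$, if it exists, is the same for $z$ and $z'$. The subtrees at these nodes are disjoint. The set $L(x)\cup L(x')$ has at most $2\kappa$ nodes at level $t$. Discard each $s$ whose subtree contains one of them.

For every remaining $s$, neither list has a node of level at least $t$ in the subtree at $N_s$. The targets of $x$ and $x'$ at levels below $t$ coincide, because the two leaves have the same ancestors there. Hence $L(x,N_s)=L(x',N_s)$. The corresponding rows of $\Phi_\gamma$ involve only levels less than $t$, so they are equal. This proves the claim.

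**Step 3: retrieval.** Let $r'=\operatorname{qr}(M_{i-1})$ and $\eta>0$. Choose vectors $\alpha(B),\beta(B)\in\mathbb R^{r'}$ for each *distinct* row vector $B$ of $M_{i-1}$, and $v_e,v'_e\in\mathbb R^{r'}$ for each column $e$, such that all denominators below are nonzero and
$$\left|\frac{\langle\alpha(B),v_e\rangle}{\langle\beta(B),v'_e\rangle}-B(e)\right|<\eta.\tag{4}$$
Fix one coordinate of $\alpha$ or $\beta$, and let $d_t(x,z)$ be its value at $B_t(x,z)$. Let the $t$-class of $(x,z)$ be given by $(x_t,z_t)$. By Step 2, Lemma A.2 applies with $\ell=2\kappa$. We index its polynomials by pairs $(P,Q)$ of nodes of equal level.

Expand $p_{P,Q}=\sum_\mu c_\mu(P,Q)\,\mu$ into monomials. Their number depends only on $\kappa$. Put $\gamma_\mu(P,Q)=c_\mu(P,Q)-c_\mu(P^\uparrow,Q^\uparrow)$, omitting the second term at the root. Telescoping gives
$$p_{x_\tau,z_\tau}(K_{(x,z)})=\sum_\mu\mu(K_{(x,z)})\;\Phi_{\gamma_\mu}\big(x,\{z_0,\dots,z_m\};\,y,S'\big).$$
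In each summand, the first factor depends only on the row, and the second has quotient rank at most $r$. So this matrix is bounded, and the same holds with $p'$ in place of $p$. Their quotient approximates the matrix $d_\tau(x,z)$ to any desired accuracy. That matrix is therefore bounded.

This holds for all $2r'$ coordinates. Hence the matrix$$\frac{\langle\alpha(B_\tau(x,z)),v_e\rangle}{\langle\beta(B_\tau(x,z)),v'_e\rangle}$$
is bounded, with a bound independent of $\eta$. By (4), it tends to $W$ as $\eta\to0$. Thus $W$ is bounded.

**Step 4: removing a longest path.** Take a row $(x,N)$ of $M_i$ with $L(x,N)\ne\emptyset$. All other rows are zero. Let $D$ be a deepest node of $L(x,N)$, let $z$ be a leaf descending from $D$, and let $j$ be the level of $N$.

The set $L(x,N)$ is the disjoint union of the segment $\Sigma$ from $N$ to $D$ and the sets $L(x,N_t)$, where $N_t$ is the side child of $z_t$ and $t\ge j$. Each $L(x,N_t)$ has width at most $i-1$, because $\Sigma$ has a node on every level that it occupies. The row therefore equals
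$$\Phi_\gamma(x,\Sigma;\,\cdot)+\sum_{t\ge j}B_t(x,z).$$
Suppose that $B_t(x,z)$, for any $t$, is nonzero in column $(y,S')$. Then $y_t=z_t$, $y_{t+1}\ne z_{t+1}$ and $x_t\in S'$. So $t=\tau$, and $t\ge j$ holds exactly when $y$ descends from $N$. The entry of $M_i$ is thus
$$\Phi_\gamma(x,\Sigma;\,y,S')+\mathbb I(y\text{ descends from }N)\;W\big((x,z),(y,S')\big).\tag{5}$$
The first term is bounded, since $\Sigma$ is a path or a difference of two nested paths. For the indicator, view nodes as words read from the root. It is the limit of $H^{|N\wedge y|}/H^{|N|}$ as $H\to\infty$, so it is bounded by Lemma 3.1. Hence (5) is bounded, which completes the induction. ∎

### A.4 Completing the proof

Lemma A.1 and Lemma A.3 with $\mathcal Y=\Pi$ bound $q(\Lambda,\Pi)=q(\Pi,\Lambda)$ in terms of $k$. Lemma A.3 with $\mathcal Y=\Lambda$ then bounds $q(\Lambda,\Lambda)$.

Since $g$ is supported on the symmetric set $E$, both indicators in $\Phi_g(x,L(x);\,y,L(y))$ equal 1 whenever $g(x_t,y_t)\ne0$. By (2), this matrix agrees with $F_G$ off the diagonal.

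It remains to add a diagonal matrix. The identity has quotient rank at most 2, by Lemma 3.1 for words of length one. Every diagonal matrix is the entrywise product of the identity with a matrix of rank at most one. Lemma 2.2 now bounds $\operatorname{qr}(F_G)$ and $\operatorname{sr}(G)$. ∎

## B Proof of Theorem 5.2

**Features.** For a set $P$ that occurs as a row part, let $C(P)$ be the set of columns in its closed blocks in the last state where $P$ is a part. Choose $\phi_P:P\to\mathbb R^t$ whose coordinate functions span the column space of $F[P,C(P)]$. Define $\psi_Q:Q\to\mathbb R^t$ symmetrically for column parts. Closed entries stay closed, which gives two facts.

- If a row part $P'$ lies inside a part $P$ of the previous state, then $C(P)\subseteq C(P')$. So $\phi_P=T\phi_{P'}$ on $P'$ for some $t\times t$ matrix $T$.
- If $P\times Q$ is a closed block, the columns of $F[P,Q]$ lie in the span of the coordinates of $\phi_P$, and its rows lie in that of $\psi_Q$. So $F(x,y)=\phi_P(x)^\top D_{PQ}\,\psi_Q(y)$ on the block, for some $t\times t$ matrix $D_{PQ}$.

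**Invariant.** Let $r=(a+b)t$. In each state we assign $r\times t$ matrices $U_P,V_Q$ to the parts. For $x\in P$ and $y\in Q$ we put $u_x=U_P\phi_P(x)$ and $v_y=V_Q\psi_Q(y)$. Call $P$ and $Q$ *partners* if $P\times Q$ is open. We maintain three properties.

1. $U_P^\top V_Q=0$ for partners $P,Q$.
2. For every part, the columns of the matrices of all its partners are jointly linearly independent.
3. $\langle u_x,v_y\rangle F(x,y)>0$ for every closed entry.

In state 0, form $U_X$ and $V_Y$ from $2t$ distinct standard basis vectors. In state $m$, property 3 proves the theorem.

**A step that refines the rows.** Keep every $V_Q$. Let $P'$ be a row part of the new state, contained in the old part $P$, with $\phi_P=T\phi_{P'}$. We allow $P'=P$. By property 2, there is an $r\times t$ matrix $E_{P'}$ such that, for every old partner $Q$ of $P$,
$$E_{P'}^\top V_Q=\begin{cases}D_{P'Q}&\text{if }P'\times Q\text{ is now closed},\\0&\text{if it is still open}.\end{cases}$$
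Let $\mathcal K_P$ be the orthogonal complement of the columns of all these $V_Q$. Its dimension is at least $r-at=bt$. For $\varepsilon>0$, set
$$U_{P'}=U_PT+\varepsilon E_{P'}+Z_{P'},$$
where the columns of $Z_{P'}$ lie in $\mathcal K_P$ and have norm less than $\varepsilon$.

For any such choice, property 1 holds, and every newly closed entry has inner product exactly $\varepsilon F(x,y)$. Each $u_x$ moves by $O(\varepsilon)$. Fix $\varepsilon$ small enough to preserve the finitely many strict inequalities on previously closed entries. This gives property 3.

Property 2 holds for row parts, since the partners of $P'$ are among those of $P$. To obtain it for column parts, choose the columns of all the $Z_{P'}$ one at a time. A column of $U_{P'}$ ranges over an open ball in an affine space of dimension at least $bt$. For each new partner $Q$ of $P'$, it must avoid the span of the columns already chosen for the new partners of $Q$. This span has dimension at most $bt-1$. Finitely many such subspaces cannot cover the ball, so a valid choice exists.

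A step that refines the columns is symmetric, with $a$ and $b$ exchanged. ∎

## C Proof of Theorems 5.3 and 5.4

Let $\mathcal P^1=\{V\},\dots,\mathcal P^n$ be partitions ending in singletons, each obtained from the previous one by splitting one part in two. Suppose each carries a reflexive and symmetric relation, *near*. Assume that each part is near at most $d$ others, and that parents of near parts are near.

This gives a hierarchy of degree $(d+1,d+2)$. When both sides are partitioned by $\mathcal P^i$, the open blocks are the near pairs. To pass to $\mathcal P^{i+1}$, first refine the rows without closing any entry. Each column part gains at most one partner. Then refine the columns and leave only the near pairs open. A final step closes the remaining single entries.

**Twin-width.** Reverse the sequence in Definition 2.3. Call two parts near if they are equal or non-homogeneous. Every closed block of $F_G$ is constant. The closed blocks of a row part therefore form a matrix with identical rows, and likewise for columns. So $F_G$ has order 1, and Theorem 5.2 gives $\operatorname{sr}(G)\le2d+3$. ∎

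**Treewidth.** Take a nice tree decomposition of width $w$ with empty root and leaf bags. For a node $\nu$, let $P_\nu$ be the set of vertices that occur in bags below $\nu$ but not in the bag of $\nu$. All neighbours of $P_\nu$ outside $P_\nu$ lie in that bag.

At a join node, $P_\nu$ is the disjoint union of the sets of the two children. At a forget node it gains one vertex, and at an introduce node it is unchanged. We thus obtain a splitting sequence in which every part is a singleton or has at most $w+1$ outside neighbours. Let near mean equal. The resulting hierarchy has degree $(1,2)$.

Let $A(x,y)=\theta^{\ell(x,y)}$ on arcs of length $\ell(x,y)$, and $A(x,y)=0$ otherwise. For small $\theta>0$ we have $\|A\|<1$. The entry $R(x,y)$ of $R=(I-A)^{-1}$ is then the sum of $\theta^{\text{length}}$ over all walks from $x$ to $y$.

If $\operatorname{dist}(x,y)\le\rho(x)$, then $\theta^{-\rho(x)}R(x,y)\ge1$. Otherwise this quantity tends to 0 with $\theta$, by dominated convergence. So for small $\theta$, the matrix
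$$F(x,y)=R(x,y)-\tfrac12\theta^{\rho(x)}$$
has the required signs.

For a part $P$ with complement $\bar P$, the identities $(I-A)R=I=R(I-A)$ give
$$R[P,\bar P]=(I-A[P,P])^{-1}\,A[P,\bar P]\,R[\bar P,\bar P],$$
$$R[\bar P,P]=R[\bar P,\bar P]\,A[\bar P,P]\,(I-A[P,P])^{-1}.$$
Both middle factors have rank at most $w+1$. Hence $F[P,\bar P]$ and $F[\bar P,P]$ have rank at most $w+2$. Before the last step, these submatrices contain all closed blocks of $P$. In the last state, every part is a singleton. Thus $F$ has order $w+2$, and Theorem 5.2 gives $\operatorname{sr}(F)\le3(w+2)$. ∎

## D Proof of Theorems 6.1 and 6.2

If $k$ columns of a sign matrix carry all $2^k$ sign patterns, its sign-rank is at least $k$. Indeed, suppose their vectors satisfied a nontrivial relation $\sum_jc_jv_j=0$. A row whose signs match those of the nonzero $c_j$ would have positive inner product with this sum, which is impossible.

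**Theorem 6.1.** Take one vertex for each element of $[k]$ and one for each subset of $[k]$, with edges given by membership. The element columns carry all sign patterns. The same holds for reachability when edges are directed from subsets to elements.

The bags $[k]\cup\{S\}$, one for each subset vertex $S$, show that the treewidth, and hence the degeneracy, is at most $k$. For twin-width, merge the subset vertices into one part, one at a time. That part is non-homogeneous to at most $k$ others, and every other part to at most one. Only $k+1$ parts then remain, and they may be merged in any order. ∎

**Theorem 6.2.** Index rows and columns by $\{0,1\}^{2h}$. If $x$ and $y$ first differ at a position $j\le h$, put $F(x,y)=(-1)^{x_{h+j}}$. Otherwise put $F(x,y)=1$.

Split the strings by successive bits and apply the construction of Appendix C, with near meaning equal. A closed block is a single entry or a product of two disjoint prefix classes. In the second case, all its pairs first differ at the same position. Each row of the block is therefore constant, and the block has rank one.

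Finally, consider the $h$ columns that have a single 1, located among the first $h$ positions. On these columns, the rows beginning with $0^h$ carry all $2^h$ sign patterns. ∎
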